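\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\car{{\mathbf 1}}
\newcommand\pp{{\mathbf P}^0}
\newcommand\ee{{\mathbf E}^0}
\newcommand\qp{{\tilde{\mathbf P}}^0}
\newcommand\prp[1]{{\mathbf P}^0\left[#1\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The stationary FIFO queue with impatient customers:\\
a short construction under Moyal's condition,\\
and a counterexample without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the single-server FIFO queue whose customers are impatient until their service begins, with stationary, ergodic and integrable input. The main result of Moyal (arXiv:0802.2495) has two parts. The first states that, if an explicit upper bound on the workload vanishes with positive probability, there is a unique stationary workload, reached by strong backwards coupling from initial conditions below that bound. We prove it in full, in a few lines, from one pathwise estimate and the ergodic theorem. The second states that a stationary workload always exists on an enlarged probability space. We show that this is false, even when the triples of service, patience and interarrival times are bounded and i.i.d.\ (with dependence inside each triple). It becomes true if a customer whose patience equals the workload may be rejected, according to a suitable random rule. It also holds for the original queue if the law of the patience, given the past input, has no atom.
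\end{abstract}

\noindent\emph{keywords}: Queues with impatience; Stochastic recursions; Backwards coupling; Weak stationary solutions.

\medskip
\noindent\emph{subject class (2020)}: Primary: 60K25, Secondary: 60G10; 37A50.

\section{Introduction}

This paper concerns the equilibrium of a single-server queue in which customers are served in order of arrival, and leave if their patience runs out before their service starts. The workload at arrival times follows a stochastic recursion that is neither monotonic nor continuous, so Loynes' scheme \cite{Loynes} does not apply to it.

Independent inputs were studied by Baccelli, Boyer and H\'ebuterne \cite{BBH}. For stationary ergodic inputs, Moyal \cite{M08} bounds the workload by an explicit random variable $Y$, and states two results.
\begin{itemize}
\item[(i)] If $Y$ vanishes with positive probability, there is a unique stationary workload, with explicit bounds and a strong backwards coupling property (\cite{M08}, Theorem 5.1).
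\item[(ii)] With no condition on $Y$, a stationary workload exists on an enlarged probability space (\cite{M08}, Theorem 5.2).
\end{itemize}
We give a simpler proof of the whole of (i). We do not prove (ii) as stated, because it is false. We give a counterexample, and prove a corrected statement. All our comments on \cite{M08} refer to the arXiv text, and not to the later journal article \cite{M10}.

The proof of (i) in \cite{M08} solves auxiliary monotonic recursions by Loynes' scheme, compares them with the workload by means of contracting events and the Ergodic Lemma, and applies the existence and uniqueness theorems for Borovkov's renovating events \cite{Borovkov,BB}. The other proof known to us (\cite{M15}, Proposition 3(iii) of the arXiv version) restarts the queue at a past zero of $Y$, and concludes through a general construction of extensions. We keep this restart, which is Borovkov's idea, and Moyal's one-step inequalities. The simplification is to iterate these inequalities in absolute time while keeping track of the initial condition (Lemma \ref{lemma:bound}). Coupling, existence, uniqueness and both bounds can then be read off directly, and none of the tools just listed is needed.

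The argument for (ii) in \cite{M08} uses a theorem of Anantharam and Konstantopoulos \cite{AK97,AK99}, which requires that the workload does not accumulate at the discontinuity of the recursion. In our example it does. Moyal's later papers \cite{M15,M17} obtain weak solutions under additional assumptions, such as lattice-valued service and interarrival times; we know of no earlier counterexample to (ii). We then show, by the averaging method of Krylov and Bogolyubov, that the only obstruction is the treatment of customers whose patience is exactly equal to the workload.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:model} describes the queue and contains the pathwise estimate. We prove (i) in section \ref{subsec:suff}, and draw some consequences in \ref{subsec:appli}. The counterexample is in \ref{subsec:counter}, and the corrected form of (ii) is in \ref{subsec:weak}.

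\section{Preliminaries}
\label{sec:prelim}

Let $(\Omega,\mathcal F,\pp)$ be a probability space, and $\theta$ a bimeasurable bijection of $\Omega$ that preserves $\pp$ and is ergodic. We write $\vee$ and $\wedge$ for maximum and minimum, and $x^+=x\vee0$. We are given integrable random variables (r.v.) $\xi>0$, $\sigma\ge0$ and $D\ge0$. No independence is assumed. For $n\in\Z$, set
\[
(\sigma_n,D_n,\xi_n)=(\sigma,D,\xi)\circ\theta^n,\qquad T_0=0,\qquad T_{n+1}=T_n+\xi_n .
\]
By Birkhoff's theorem, a.s.\ $T_n/n\to\ee[\xi]>0$ and $(Z\circ\theta^n)/n\to0$ as $|n|\to\infty$, for any integrable r.v.\ $Z$. Hence, for such $Z$,
\begin{equation}
\label{eq:drift}
T_m+Z\circ\theta^m\longrightarrow-\infty\quad\text{a.s., as }m\to-\infty .
\end{equation}
In particular, the r.v.
\[
M=\Bigl[\sup_{k<0}\,(T_k+\sigma_k\wedge D_k)\Bigr]^+,\qquad
Y=\Bigl[\sup_{k<0}\,(T_k+\sigma_k+D_k)\Bigr]^+
\]
are a.s.\ finite. They are denoted $Y_{\sigma\wedge D,\xi}$ and $Y_{\sigma+D,\xi}$ in \cite{M08}. Writing $Y_n=Y\circ\theta^n$, we have
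\begin{equation}
\label{eq:Y}
T_n+Y_n=T_n\vee\sup_{k<n}\,(T_k+\sigma_k+D_k),
\end{equation}
which is non-decreasing in $n$.

\section{The model}
\label{sec:model}

We regard $(\Omega,\mathcal F,\pp,\theta)$ as the Palm space of the arrivals. Customer $n$ arrives at time $T_n$, with service time $\sigma_n$ and patience $D_n$, and is served if and only if the workload found on arrival is at most $D_n$. If this workload is $x$, the next customer finds
\[
\phi_n(x)=\left[x+\sigma_n\car_{\{x\le D_n\}}-\xi_n\right]^+ .
\]
We write $\phi=\phi_0$, or $\phi_\omega$ to display the sample. For $m\le n$, let $\Phi_{m,n}=\phi_{n-1}\circ\dots\circ\phi_m$, with $\Phi_{n,n}$ the identity. A \emph{stationary workload} is a finite r.v.\ $W$, necessarily non-negative, such that
\begin{equation}
\label{eq:stat}
W\circ\theta=\phi(W)\quad\text{a.s.}
\end{equation}
For an initial condition $Z\ge0$, the workload sequence is $W^Z_n=\Phi_{0,n}(Z)$. It has \emph{strong backwards coupling} with $\{W\circ\theta^n\}$ if, a.s., the r.v.\ $W_n^Z\circ\theta^{-n}=\Phi_{-n,0}(Z\circ\theta^{-n})$ equals $W$ for all large $n$. For $Z=0$ we abbreviate this r.v.\ as $X_n=\Phi_{-n,0}(0)$. By definition,
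\begin{equation}
\label{eq:X}
X_{n+1}\circ\theta=\phi(X_n).
\end{equation}

\begin{lemma}
\label{lemma:bound}
For all $m<n$ and $x\ge0$,
\[
\Bigl[\max_{m\le k<n}(T_k+\sigma_k\wedge D_k)-T_n\Bigr]^+\le\Phi_{m,n}(x)\le Y_n\vee(x+T_m-T_n).
\]
\end{lemma}

\begin{proof}
Let $v_k=T_k+\Phi_{m,k}(x)$, so that $v_m=T_m+x$, $v_k\ge T_k$ and
\begin{equation}
\label{eq:v}
v_{k+1}=T_{k+1}\vee\left(v_k+\sigma_k\car_{\{v_k\le T_k+D_k\}}\right).
\end{equation}
If customer $k$ is served, then $T_k+\sigma_k\le v_k+\sigma_k\le T_k+\sigma_k+D_k$. If not, then $v_k>T_k+D_k$. In either case,
\[
v_k\vee(T_k+\sigma_k\wedge D_k)\le v_{k+1}\le v_k\vee T_{k+1}\vee(T_k+\sigma_k+D_k).
\]
Iterate from $k=m$ to $n-1$, and use (\ref{eq:Y}).
\end{proof}

\section{The stationary workload}

\subsection{Sufficient condition}
\label{subsec:suff}

The following is Theorem 5.1 of \cite{M08}, with the addition of integrable initial conditions.

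\begin{theorem}
\label{thm:main}
Suppose that
\begin{equation}
\label{eq:cond}
\prp{Y=0}>0.
\end{equation}
Then (\ref{eq:stat}) has a unique finite solution $W$, and $M\le W\le Y$ a.s. If $Z\ge0$ satisfies $Z\le Y$ a.s., or is integrable, then $\{W_n^Z\}$ has strong backwards coupling with $\{W\circ\theta^n\}$.
\end{theorem}

\begin{proof}
By (\ref{eq:cond}) and ergodicity, there is a.s.\ an index $r\le0$ with $Y_r=0$. Take the largest one, and set $W=\Phi_{r,0}(0)$. If $m<r$ and $0\le x\le T_r-T_m$, Lemma \ref{lemma:bound} gives $\Phi_{m,r}(x)=0$. Therefore
\begin{equation}
\label{eq:forget}
\Phi_{m,0}(x)=W\quad\text{whenever $m<r$ and $0\le x\le T_r-T_m$}.
\end{equation}

\emph{Coupling.} If $Z\le Y$, then by (\ref{eq:Y}), $T_m+Z\circ\theta^m\le T_r+Y_r=T_r$ for all $m<r$. If $Z$ is integrable, the same bound holds for all sufficiently negative $m$, by (\ref{eq:drift}). In both cases, (\ref{eq:forget}) gives $\Phi_{-n,0}(Z\circ\theta^{-n})=W$ for all large $n$.

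\emph{Existence and bounds.} Taking $Z=0$, we see that a.s.\ $X_n=W$ and $X_{n+1}\circ\theta=W\circ\theta$ for all large $n$. So (\ref{eq:X}) becomes (\ref{eq:stat}). Lemma \ref{lemma:bound}, with $x=0$, $n=0$ and $m\to-\infty$, gives $M\le W\le Y$.

\emph{Uniqueness.} A finite solution $W'$ satisfies $W'=\Phi_{m,0}(W'\circ\theta^m)$ a.s.\ for every $m<0$. By (\ref{eq:forget}),
\[
\prp{W'\ne W}\le\prp{r\le m}+\prp{W'\circ\theta^m>T_r-T_m}.
\]
The right-hand side tends to $0$ as $m\to-\infty$, because the law of $W'\circ\theta^m$ does not depend on $m$, while $T_r-T_m\to\infty$ a.s.
\end{proof}

\subsection{Some applications}
\label{subsec:appli}

Under (\ref{eq:cond}), we recover the bounds of \cite{M08} on the stationary loss probability:
\[
\prp{M>D}\le\prp{W>D}\le\prp{Y>D}.
\]
Moreover, enlarging the probability space produces no other solution. As in \cite{AK97,M08}, a \emph{weak solution} of (\ref{eq:stat}) is a probability $\qp$ on $\Omega\times\R$ that has $\Omega$-marginal $\pp$ and is invariant under
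\[
\tilde\theta(\omega,x)=(\theta\omega,\phi_\omega(x)).
\]
Since $\phi\ge0$, it is carried by $\Omega\times\R_+$. Under (\ref{eq:cond}), for almost every $\omega$ and every $x\ge0$, there is $s>0$ with $Y_s=0$ and $T_s\ge x$. Then $\Phi_{0,s}(x)=0=W\circ\theta^s$, so $\Phi_{0,n}(x)=W\circ\theta^n$ for all $n\ge s$. By invariance,
\[
\qp[x=W]=\qp[\Phi_{0,n}(x)=W\circ\theta^n]\longrightarrow1 .
\]
Thus the only weak solution is the law of $(\omega,W(\omega))$.

\subsection{A queue with no stationary workload}
\label{subsec:counter}

Theorem 5.2 of \cite{M08} asserts that a weak solution exists under the assumptions of section \ref{sec:prelim} alone. Consider, on their canonical space, i.i.d.\ triples
\begin{equation}
\label{eq:example}
(\sigma_n,D_n,\xi_n)=
\begin{cases}
(2,\,1,\,1)&\text{with probability $1/2$ (type A)},\\
(U_n,\,1+U_n,\,U_n)&\text{with probability $1/2$ (type B)},
\end{cases}
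\end{equation}
where $U_n$ is uniform on $(0,1)$ and independent of the type. This input is ergodic, positive and bounded. It is the Palm version of a stationary marked renewal process, so it meets all the assumptions of \cite{M08}.

\begin{theorem}
\label{thm:counter}
For the input (\ref{eq:example}), equation (\ref{eq:stat}) has no weak solution.
\end{theorem}

The example imitates the classical map of $[0,1]$ without an invariant probability, which halves every $x>0$ and sends $0$ to $1$.

\begin{proof}
On $\R_+$, customers of types A and B act respectively by
\[
x\mapsto\begin{cases}x+1&\text{if }x\le1,\\ x-1&\text{if }x>1,\end{cases}
\qquad\qquad
x\mapsto\begin{cases}x&\text{if }x\le1+U_n,\\ x-U_n&\text{if }x>1+U_n.\end{cases}
\]
Define a strictly positive function $V$ on $\R_+$ by
\[
V(0)=2,\qquad V(x)=x\ \text{ for }0<x\le1,\qquad V(x)=x-1\ \text{ for }x>1 .
\]
Type A preserves $V$ on $(0,2]$, and lowers it by $1$ elsewhere. Type B preserves $V$ on $[0,1+U_n]$, and lowers it by $U_n$ elsewhere. So $V(w_n)$ is non-increasing along every trajectory $w_n=\Phi_{0,n}(x)$. We claim that
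\begin{equation}
\label{eq:Vzero}
\text{a.s., for all }x\ge0,\qquad V\left(\Phi_{0,n}(x)\right)\longrightarrow0 .
\end{equation}

Almost surely, for every integer $q\ge1$, there are infinitely many $n\ge0$ such that customers $n$, $n+1$, $n+2$ have types B, A, B and $U_n,U_{n+2}\in(\frac1{2q},\frac1q)$. Fix such a sample, and suppose that for some $x$ and $q$ we have $V(w_k)\ge1/q$ for all $k$. At each of these indices $n$, there are three cases.
\begin{itemize}
\item If $w_n>1$, then $w_n\ge1+1/q>1+U_n$, so customer $n$ lowers $V$ by $U_n$.
\item If $0<w_n\le1$, then $w_{n+2}=w_n+1\ge1+1/q$, so customer $n+2$ lowers $V$ by $U_{n+2}$.
\item If $w_n=0$, then $w_{n+1}=0$, so customer $n+1$ lowers $V$ by $1$.
\end{itemize}
Hence $V(w_n)-V(w_{n+3})\ge\frac1{2q}$ infinitely often. This is impossible for a convergent sequence, and (\ref{eq:Vzero}) follows.

Under a weak solution, $V(\Phi_{0,n}(x))$ would have, for every $n$, the law of the strictly positive r.v.\ $V(x)$. By (\ref{eq:Vzero}) it would also tend to $0$ a.s., which is a contradiction.
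\end{proof}

The example shows which step of \cite{M08} fails. The proof given there relies on the assertion that
\begin{equation}
\label{eq:wrong}
\lim_{\varepsilon\downarrow0}\,\liminf_{n\to\infty}\,\frac1n\sum_{i=1}^n\prp{D<X_i<D+\varepsilon}=0 .
\end{equation}
For the input (\ref{eq:example}), the workload started from $0$ stays in $[0,2]$, and moves between $[0,1]$ and $(1,2]$ exactly at the customers of type A. Since $X_i$ has the law of $\Phi_{0,i}(0)$, we get $\prp{X_i>1}=1/2$ for $i\ge1$. By (\ref{eq:Vzero}), $\prp{1<X_i<1+\varepsilon}\to1/2$ for every $\varepsilon>0$. The event $\{D=1\}$ has probability $1/2$ and is independent of $X_i$, so the left-hand side of (\ref{eq:wrong}) is at least $1/4$. In \cite{M08}, $X_i$ is written as a sum of residual service times of customers from a finite set. However, the residual time of the customer in service depends on $i$, so these sums need not range over a finite set.

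\subsection{Weak stationarity}
\label{subsec:weak}

We return to the general input of section \ref{sec:prelim}, without assuming (\ref{eq:cond}). The recursion becomes continuous if we record, together with the workload $x$, the decision $a\in\{0,1\}$ to serve the customer. Let $E=\R_+\times\{0,1\}$, and
\[
g_\omega(x,a)=[x+a\sigma(\omega)-\xi(\omega)]^+,
\]
\[
K_\omega=\left\{(x,a)\in E:\ x\le Y(\omega),\ \car_{\{x<D(\omega)\}}\le a\le\car_{\{x\le D(\omega)\}}\right\}.
\]
The set $K=([0,Y\wedge D]\times\{1\})\cup([D,Y]\times\{0\})$ is a.s.\ compact. On it, $g(x,a)=\phi(x)$ except possibly at the point $(D,0)$.

\begin{theorem}
\label{thm:weak}
\emph{(i)} There is a random probability $\mu$ on $E$, with first marginal $\lambda$, such that for almost every $\omega$, $\mu_\omega(K_\omega)=1$ and the image of $\mu_\omega$ under $g_\omega$ is $\lambda_{\theta\omega}$.

\emph{(ii)} If moreover
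\begin{equation}
\label{eq:H}
\lim_{\varepsilon\downarrow0}\,\limsup_{n\to\infty}\,\frac1n\sum_{i=1}^n\prp{D<X_i<D+\varepsilon}=0,
\end{equation}
then (\ref{eq:stat}) has a weak solution.
\end{theorem}

Part (i) provides a stationary workload for the queue in which a customer finding exactly $x=D$ is served with a suitable probability, depending on $\omega$. Condition (\ref{eq:H}) is a variant of (\ref{eq:wrong}), which comes from assumption (A3) of \cite{AK99}. Part (ii) is thus essentially the criterion of Anantharam and Konstantopoulos, proved here directly and with no topology on $\Omega$.

We use a standard device to obtain almost sure limits. By weak compactness and Mazur's lemma, for any bounded sequence $(h_n)$ in a Hilbert space, there are finite convex combinations of $h_n,h_{n+1},\dots$ that converge in norm as $n\to\infty$.

\begin{proof}
(i) Let $\mu^n$ be the empirical distribution of the points $(X_i,\car_{\{X_i\le D\}})$, $1\le i\le n$. By Lemma \ref{lemma:bound}, it is carried by $K$. For bounded continuous $f$, (\ref{eq:X}) gives
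\begin{equation}
\label{eq:telescope}
\left|\int f\circ g_\omega\,d\mu^n_\omega-\int f(x)\,\mu^n_{\theta\omega}(dx,da)\right|
=\frac{|f(X_{n+1}(\theta\omega))-f(X_1(\theta\omega))|}{n}\le\frac{2\|f\|_\infty}n .
\end{equation}

Let $(f_j)$ be a dense sequence in the unit ball of $C_0(E)$. The vectors $h_n=(2^{-j}\int f_j\,d\mu^n)_{j\ge1}$ are bounded in $L^2(\Omega;\ell^2)$. Take convex combinations that converge in norm, and then an a.s.\ convergent subsequence. This gives convex combinations $\nu^n$ of $\mu^n,\mu^{n+1},\dots$, with deterministic weights, such that a.s.\ $\int f_j\,d\nu^n$ converges for every $j$. As $K$ is compact, $\nu^n$ a.s.\ converges weakly to a probability $\mu$ carried by $K$, and $\mu$ is measurable as an a.s.\ limit.

Since the weights do not depend on $\omega$, the bound $2\|f\|_\infty/n$ of (\ref{eq:telescope}) also holds for $\nu^n$. As $g_\omega$ is continuous, letting $n\to\infty$ proves (i).

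(ii) The set $O_\varepsilon=[0,D+\varepsilon)\times\{0\}$ is open in $E$. By the portmanteau theorem and Fatou's lemma,
\[
\ee[\mu(\{(D,0)\})]\le\liminf_n\ee[\nu^n(O_\varepsilon)]\le\limsup_n\ee[\mu^n(O_\varepsilon)] .
\]
The last expectation is the average in (\ref{eq:H}). Letting $\varepsilon\downarrow0$, we get $\mu(\{(D,0)\})=0$ a.s. By (i), the image of $\lambda_\omega$ under $\phi_\omega$ is then $\lambda_{\theta\omega}$. Set $\qp(d\omega,dx)=\pp(d\omega)\lambda_\omega(dx)$. For bounded measurable $F$,
\[
\int F\circ\tilde\theta\,d\qp=\int\!\!\int F(\theta\omega,y)\,\lambda_{\theta\omega}(dy)\,\pp(d\omega)=\int F\,d\qp,
\]
so $\qp$ is a weak solution.
\end{proof}

Under (\ref{eq:H}), the remaining assertions of Theorem 5.2 of \cite{M08} follow at once. The r.v.\ $\tilde W(\omega,x)=x$ and $\tilde\phi(\omega,x)=\phi_\omega$ satisfy $\tilde W\circ\tilde\theta=\tilde\phi(\tilde W)$. Under $\qp$, the sequence $\{(\tilde W,\tilde\phi)\circ\tilde\theta^n\}_{n\in\N}$ is stationary, and its second component has the law of $\{\phi_n\}_{n\in\N}$.

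We end with three cases in which (\ref{eq:H}) can be read off the input. The lattice case (b) is known from \cite{M15,M17}. Case (c) is the loss system G/G/1/1, treated in \cite{Flipo,AK97}.

\begin{corollary}
Condition (\ref{eq:H}) holds, so that (\ref{eq:stat}) has a weak solution, in each of the following cases:
\begin{itemize}
\item[(a)] the conditional law of $D$ given $\{(\sigma_k,D_k,\xi_k)\}_{k<0}$ a.s.\ has no atom;
\item[(b)] $\sigma$ and $\xi$ take their values in $\{0,h,2h,\dots\}$ for some constant $h>0$;
\item[(c)] $D=0$ a.s.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), let $H$ be the conditional distribution function of $D$. Each $X_i$ is a function of the triples of negative index, so
\[
\prp{D<X_i<D+\varepsilon}\le\ee\Bigl[\sup_{t}\bigl(H(t)-H(t-\varepsilon)\bigr)\Bigr].
\]
This bound does not depend on $i$. It tends to $0$ with $\varepsilon$ by dominated convergence, since $H$ is a.s.\ uniformly continuous.

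In the other two cases, it suffices to show that $R=\{X_i:i\ge1\}$ is a.s.\ finite, for then $\prp{R\cap(D,D+\varepsilon)\ne\emptyset}\to0$ as $\varepsilon\downarrow0$. In case (b), $R$ consists of multiples of $h$ in $[0,Y]$. In case (c), a customer $k$ is served only if $v_k=T_k$, so (\ref{eq:v}) shows that $v_{k+1}\in\{T_{k+1},\,T_k+\sigma_k,\,v_k\}$. By induction, every positive element of $R$ is of the form $T_k+\sigma_k$ with $k<0$. By (\ref{eq:drift}), only finitely many of these numbers are positive.
\end{proof}

In particular, a weak solution exists for integrable i.i.d.\ triples whenever the law of the patience has no atom. In the counterexample (\ref{eq:example}), this law has exactly one.

\end{document}
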